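# Improper Stepsize Control: How Much Can I.I.D. Stepsizes Accelerate Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider gradient descent with nonnegative stepsizes drawn independently from a fixed distribution. On separable smooth strongly convex functions with condition number $\kappa$, Altschuler and Parrilo showed that such stepsizes improve the asymptotic rate by a factor of order $\sqrt\kappa$. We determine what happens without separability: the best possible improvement is $\exp\big((\log\kappa)^{1/2+o(1)}\big)$. A stepsize distribution can be viewed as an improper mixture of base controllers. We prove two results: (1) an explicit mixture of $O(\log\kappa)$ stepsizes attains such a speed-up on every function in the class; and (2) any mixture that is substantially faster on quadratics diverges almost surely on some function of at most $\log\kappa$ variables. In particular, the Arcsine schedule can diverge, and no i.i.d. schedule accelerates by a power of $\kappa$.

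## 1 Introduction

The usual way to run gradient descent on a $1$-smooth, $1/\kappa$-strongly convex function is to fix one safe stepsize. Reaching accuracy $\epsilon$ then takes order $\kappa\log(1/\epsilon)$ iterations. Longer steps move faster along flat directions, but they are unstable along steep ones.

Altschuler and Parrilo (2024) found that independent random stepsizes can resolve this conflict. If the inverse stepsizes follow the Arcsine distribution on $[1/\kappa,1]$, then the asymptotic contraction factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on every *separable* function in the class. Their work leaves open whether separability can be dropped. For general functions, the best dependence on $\kappa$ achievable with i.i.d. stepsizes was, as far as we know, only known to lie between $\sqrt\kappa$ and $\kappa$. We show that both endpoints are wrong.

**Overview of the approach.** We frame the problem with the improper learning viewpoint of Zaki, Mohan, Gopalan and Mannor (2022). They choose a base controller afresh in every round, from a distribution that ignores the state, and judge stability by the Lyapunov exponent of the mixture. Such a mixture can outperform all of its constituents, even when most of them are unstable.

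Here the base controllers are the maps $x\mapsto x-\eta\nabla f(x)$. The optimizer mixes one short step with many unstable long ones. The hard function spreads the iterate over many curvatures, each harmless alone, and spreads it again after every large overshoot. Both constructions meet the same threshold, of order $1/\sqrt{\log\kappa}$, for the share of progress that one scale of stepsizes may contribute.

**Our Contributions.**

- We give an i.i.d. schedule that beats every constant stepsize by a factor $\exp(c\sqrt{\log\kappa}/\log\log\kappa)$ on the whole class. The guarantee holds in finite time and does not depend on the dimension (Theorem 4.1).
- We show that no i.i.d. schedule gains more than $\exp(C\sqrt{\log\kappa}\,(\log\log\kappa)^{3/2})$. A schedule that gains more on quadratics diverges exponentially on some other function (Theorem 5.1).
- We deduce that the Arcsine guarantee fails without separability (Corollary 5.3).

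**Related Work (brief).**

**Random stepsizes.** Acceleration by stepsizes on quadratics goes back to Young (1953), and Kalousek (2017) studied a random version. The closest work to ours is Altschuler and Parrilo (2024). He and Zhang (2026) study randomized schedules for the heavy-ball method, which uses momentum.

**Deterministic long steps.** Grimmer (2024) showed that occasional long steps help on general convex functions. The silver schedule of Altschuler and Parrilo (2025) needs about $\kappa^{0.79}\log(1/\epsilon)$ iterations. Lower bounds begun by Ma and Chen (2026) and sharpened by Ye and Liu (2026) and Jeong and Hong (2026) show that the silver exponent is essentially optimal for predetermined schedules. There the hard function may depend on the whole schedule, so those bounds do not apply to ours. Theorem 5.1 shows that i.i.d. schedules are polynomially slower than the silver schedule.

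**Tools.** Comparing a discrete scheme with a nonexpansive flow is classical (Kobayashi, 1975). So are Whitney decompositions and the use of fractional moments for random recursions (Kesten, 1973). Gupta, Balakrishnan and Ramdas (2021) used geometrically spaced curvatures to obtain gradient paths of length $\sqrt{\log\kappa}$ on quadratics. That effect is the source of the square root in our exponent.

## 2 Motivating Examples

The two examples below explain the threshold. The second is a heuristic, and no proof depends on it.

### 2.1 Mixing Stepsizes on a Quadratic

For $f(x)=\lambda x^2/2$, the iteration is $x_{n+1}=(1-\eta_n\lambda)x_n$. Its Lyapunov exponent is
$$\psi(\lambda)=\mathbb E\log|1-\eta\lambda|.$$
A long step helps linearly when $\lambda$ is small and hurts only logarithmically when $\lambda$ is large. For the Arcsine schedule, $\psi(\lambda)=\log\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ for all $\lambda\in[1/\kappa,1]$ (Altschuler and Parrilo, 2024).

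### 2.2 A Function that Mixes Curvatures

Spread a unit vector evenly over $d\approx\log\kappa$ orthogonal directions with very different curvatures. Suppose each scale of stepsizes raises the mean stepsize by a fraction $\delta$.

Each component has size $1/\sqrt d$. Before it decays, it meets a step that throws it to unit distance with probability about $\delta/\sqrt d$. So some component is thrown that far once $\delta\gg1/\sqrt d$. A separable function leaves the overshoot in one coordin, where it decays. A nonseparable function can spread it over all $d$ directions and repeat the experiment.

Stability should therefore require $\delta\lesssim1/\sqrt d$. This allows a speed-up of $(1+\delta)^d\approx e^{\sqrt d}$.

## 3 Problem Statement and Notation

Let $\mathcal F_\kappa$ be the class of $1/\kappa$-strongly convex functions with $1$-Lipschitz gradient, on Euclidean spaces of any finite dimension. The minimizer of $f$ is $x^*$.

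**Improper Mixtures.** A *mixture* is a probability distribution $\nu$ on $[0,\infty)$. It may depend on $\kappa$. The function $f$ and the point $x_0$ are fixed first, and then
$$x_{n+1}=x_n-\eta_n\nabla f(x_n),\qquad \eta_0,\eta_1,\ldots\ \text{i.i.d. with law }\nu .$$

**The Guaranteed Rate.** Let $R(\nu)$ be the supremum of the real numbers $\rho$ such that, for every $f\in\mathcal F_\kappa$ and every $x_0$,
$$\limsup_{n\to\infty}\tfrac1n\log|x_n-x^*|\le-\rho\quad\text{almost surely.}$$

**Comparison to the proper setting.** The best constant stepsize has $R=\log\frac{\kappa+1}{\kappa-1}\approx2/\kappa$. So $\kappa R(\nu)$ measures the speed-up from mixing.

For $s>0$ and $\eta\sim\nu$, we write
$$T(s)=\mathbb P(\eta\ge s),\qquad r(s)=\mathbb E\min(1,\eta/s).$$
Then $T\le r$, the function $r$ is nonincreasing, and $sr(s)$ is nondecreasing.

The norms $|\cdot|$ and $|\cdot|_1$ are Euclidean and $\ell^1$. Positive and negative parts $u_\pm$ of a vector are taken coordinatewise, and $\log^\pm=(\log)_\pm$. The letters $c,C$ denote positive absolute constants. Throughout, $\kappa$ exceeds an absolute constant.

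## 4 Acceleration using Mixtures

Put $b=2^{16}$, and let $J$ be the least integer with $b^J\ge4\kappa$.

> **Algorithm 1: Multiscale Mixture**
>
> **Input:** $\kappa$ and $x_0$.
>
> **Initialize:** $\eta_*=J^{-3}$ and $\delta=c_0/(\sqrt J\log J)$, for a small absolute constant $c_0$. For each integer $k\ge0$ with $2^k\le\kappa$, let $\nu$ give mass $p_k=\delta\eta_*\big(\frac{1+\delta}2\big)^k$ to the stepsize $2^k$. Put the remaining mass on $\eta_*$.
>
> **For** $n=0,1,\ldots$: draw $\eta_n\sim\nu$ and set $x_{n+1}=x_n-\eta_n\nabla f(x_n)$.

**Convergence Guarantees.**

**Theorem 4.1 (Acceleration).** *There is $c>0$ such that the following holds with*
$$K_-=\exp\big(c\sqrt{\log\kappa}/\log\log\kappa\big).$$
*For every $f\in\mathcal F_\kappa$, every $x_0$ and all $\epsilon,\epsilon'\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\epsilon'$,*
$$|x_n-x^*|\le\epsilon|x_0-x^*|\qquad\text{for all }n\ge\frac{\kappa}{K_-}\log\frac2{\epsilon\epsilon'}.$$
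*In particular, $R(\nu)\ge K_-/\kappa$.*

**Technical Challenges.** We view each step as exact gradient flow followed by a kick. Three difficulties arise.

1. A general convex function has no eigenbasis. In its place we use the decrease of $|\nabla f|^2$ along the flow, measured in windows of geometrically increasing length.
2. One kick can disturb every window. Lemma B.1 bounds the disturbance in $\ell^2$, so it costs a factor $\sqrt J$ rather than $J$.
3. The kicks are heavy-tailed, so we use a moment of order slightly below one.

The proof is in Appendix B.

## 5 Instability of Faster Mixtures

**Theorem 5.1 (Slow or unstable).** *There is $C>0$ such that the following holds with*
$$K_+=\exp\big(C\sqrt{\log\kappa}\,(\log\log\kappa)^{3/2}\big).$$
*Every mixture $\nu$ satisfies at least one of these alternatives.*

1. *On some one-dimensional quadratic in $\mathcal F_\kappa$, and for every $x_0\ne x^*$, almost surely $\lim\frac1n\log|x_n-x^*|\ge-K_+/\kappa$.*
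2. *On some $f\in\mathcal F_\kappa$ of at most $\log\kappa$ variables, and for every $x_0\ne x^*$, almost surely $\liminf\frac1n\log|x_n-x^*|>0$.*

Together with Theorem 4.1, this gives our main result.

**Corollary 5.2 (Optimal speed-up).** *We have $K_-\le\kappa\sup_\nu R(\nu)\le K_+$. Hence*
$$\sup_\nu R(\nu)=\frac1\kappa\exp\big((\log\kappa)^{1/2+o(1)}\big).$$

By Section 2.1, the Arcsine schedule violates the first alternative.

**Corollary 5.3.** *For all large $\kappa$, the Arcsine schedule diverges exponentially, almost surely, on some $f\in\mathcal F_\kappa$ from every $x_0\neq x^*$.*

We prove Theorem 5.1 by showing that a mixture violating the first alternative has many significant scales. Let $B$ be a large absolute constant.

**Assumption 5.4 ($d$ significant scales).** We have $0<\mathbb E\log(1+\eta)<\infty$, and there are scales $100\le t_1<\dots<t_{d+2}=:t\le\kappa$ such that:

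- (a) $t_{j+1}\ge d^{10}t_j$ for all $j$;
- (b) $T(t_j)\ge\delta_*r(t_j)$ for all $j$, where $\delta_*=B\log d/\sqrt d$;
- (c) $T(t/100)\le1000\,T(t)$ and $r(t/d^3)\le d^{-3}r(t_{d+1})$.

**Proposition 5.5.** *Suppose Assumption 5.4 holds and $d$ exceeds an absolute constant. Let $\gamma=10^{-3}/\sqrt d$. Then there are $\lambda_1,\ldots,\lambda_d,\mu>0$ such that*
$$f(u)=\frac12\sum_{j=1}^d\lambda_j\big(\gamma|u|-u_j\big)_+^2+\frac\mu2\Big(|u|-\frac\gamma2\sum_{j=1}^du_j\Big)^2\tag{1}$$
*belongs to $\mathcal F_\kappa$, and $\liminf\frac1n\log|x_n|>0$ almost surely for every $x_0\ne0$.*

**Remark 5.6.** The $j$th term of (1) pushes $u_j$ up to the threshold $\gamma|u|$. A large overshoot in one coordinate raises every threshold, so the other terms become active again. If this cascade dies out, the last term moves the iterate into a cone where all thresholds are met. From there a very long step reverses every sign and restarts the cascade.

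The proofs are in Appendix C.

## References

- J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.
- J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.
- B. Grimmer. Provably faster gradient descent via long steps. *SIAM J. Optim.*, 2024.
- C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.
- C. He and S. Zhang. Heavy-ball method under randomized schedules. arXiv:2609.09743, 2026.
- Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
- Z. Kalousek. Steepest descent method with random step lengths. *Found. Comput. Math.*, 2017.
- H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 1973.
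- Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan*, 1975.
- J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.
- M. Zaki, A. Mohan, A. Gopalan and S. Mannor. Actor-critic based improper reinforcement learning. *ICML*, 2022. arXiv:2207.09090.

## A Glossary of Symbols

1. $T,r$: the tail and the normalized truncated mean of $\nu$.
2. $S_u$: the gradient flow for time $u$.
3. $M_x$: the measure recording the decrease of $|\nabla f|^2$ along the flow through $x$.
4. $\Phi$: the potential that pays for kicks in Appendix B.
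5. $Z,P,V$: the amplitude, the charge and the Lyapunov function in Appendix C.

Other symbols are local to the appendix that defines them.

## B Proofs for the Multiscale Mixture

Assume $x^*=0$. Let $S_u$, $u\in\mathbb R$, be the flow of $-\nabla f$. For $u\ge0$ it is $e^{-u/\kappa}$-Lipschitz.

The function $G_x(u)=|\nabla f(S_ux)|^2$ is locally Lipschitz and nonincreasing, so $M_x=-dG_x$ is a measure on $\mathbb R$. For a compactly supported Lipschitz function $\varphi$, put
$$N_\varphi(x)^2=\int\varphi^2\,dM_x=\int2\varphi\varphi'G_x\,du .$$

Mollification preserves convexity and smoothness, and it approximates the gradient uniformly. So it suffices to prove the next two lemmas for $f\in C^2$. Write $g(u)=\nabla f(S_ux)$ and $H(u)=\nabla^2f(S_ux)$. Then $g'=-Hg$ and $G_x'=-2\langle g,Hg\rangle$.

**Lemma B.1 (Windows are jointly Lipschitz).** *Let $\varphi_1,\ldots,\varphi_k$ be $1$-Lipschitz, with compact supports in $[-2,\infty)$. Suppose almost every point lies in at most nine supports. Then*
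$$\sum_i\big(N_{\varphi_i}(x)-N_{\varphi_i}(y)\big)^2\le9e^4|x-y|^2 .$$

*Proof.* Differentiate with respect to $x$ in a direction $v_0$. The variation $v(u)=DS_u(x)v_0$ satisfies $v'=-Hv$. Hence
$$2\int_{-2}^\infty\langle v,Hv\rangle\le|v(-2)|^2\le e^4|v_0|^2 .$$
By Cauchy–Schwarz,
$$\big|D(N_\varphi^2)v_0\big|=4\Big|\int\varphi\varphi'\langle g,Hv\rangle\Big|\le2\sqrt2\,N_\varphi\Big(\int_{\operatorname{supp}\varphi}\langle v,Hv\rangle\Big)^{1/2}.$$
So for every $\epsilon>0$, the map $x\mapsto\big((N_{\varphi_i}^2+\epsilon)^{1/2}\big)_i$ has derivative of norm at most $3e^2$. Integrate along a segment and let $\epsilon\to0$. ∎

**Lemma B.2 (Size of a kick).** *The kick $\xi=x-\eta\nabla f(x)-S_\eta x$ satisfies*
$$|\xi|^2\le\eta^2\min(1,\eta)\,M_x[0,\eta].$$

*Proof.* Let bars denote averages over $[0,\eta]$, so that $\xi=\eta(\bar g-g(0))$. Convexity gives
$$\langle g(0),\bar g\rangle\ge\frac{f(x)-f(S_\eta x)}\eta=\bar G_x\ge|\bar g|^2 .$$
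Therefore $|\bar g-g(0)|^2\le G_x(0)-\bar G_x\le M_x[0,\eta]$.

Also $H^2\preceq H$. So for $0\le u\le\eta$ we have $|g(u)-g(0)|^2\le\eta\int_0^\eta|Hg|^2\le\eta M_x[0,\eta]$. ∎

### B.1 The potential

A *grid interval* is a set $I=[kb^i,(k+1)b^i)\subset[0,b^J)$ with integers $i,k\ge0$. Fix $\tau\in[0,b^J)$. Call $I$ *admissible* if it meets $[\tau,\infty)$ and either $|I|=1$ or $\inf I\ge\tau+2|I|$. Let $\mathcal W(\tau)$ be the family of maximal admissible intervals.

These intervals are disjoint and cover $[\tau,b^J)$. If $\tau'\ge\tau$, then each member of $\mathcal W(\tau')$ lies in a member of $\mathcal W(\tau)$.

The parent of $I\in\mathcal W(\tau)$ is not admissible, so $\tau<\sup I<\tau+3b|I|$. Hence $\mathcal W(\tau)$ has at most $3bJ$ members.

Put
$$\varphi_I(u)=\big(|I|-\operatorname{dist}(u,I)\big)_+,\qquad N_I(\tau,x)=N_{\varphi_I(\tau+\cdot)}(x).$$
Then $N_I(\tau+\eta,S_\eta x)=N_I(\tau,x)$.

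For $I\in\mathcal W(\tau)$ with $|I|>1$, the support of $\varphi_I$ lies in $[\tau+|I|,\tau+(3b+1)|I|]$. For $|I|=1$ it lies in $[\tau-2,\infty)$. So almost every point meets supports of at most three lengths, and at most three supports of each length. Thus Lemma B.1 applies to this family.

Let $\beta=1-1/\log J\ge5/6$, and define
$$\Phi(\tau,x)=\sum_{I\in\mathcal W(\tau)}\Big(1+\frac{\sup I-\tau}{3b|I|}\Big)N_I(\tau,x)^\beta .$$
The weights lie in $[1,2]$, and $\Phi(\tau,0)=0$.

**Lemma B.3.** *There is an absolute constant $C_0$ such that, with $A=C_0\sqrt J$,*
$$|\Phi(\tau,x)-\Phi(\tau,y)|\le A|x-y|^\beta.\tag{2}$$
*Moreover, if $\tau+\eta<b^J$, then*
$$\Phi(\tau+\eta,S_\eta x)\le\Phi(\tau,x)-\frac1{3b}\sum_{I\in\mathcal W(\tau)}\min\Big(1,\frac\eta{|I|}\Big)N_I(\tau,x)^\beta.\tag{3}$$

*Proof.* By Hölder's inequality and Lemma B.1, the left side of (2) is at most
$$2(3bJ)^{1-\beta/2}(9e^4)^{\beta/2}|x-y|^\beta .$$
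Since $J^{1-\beta/2}=\sqrt{eJ}$, this proves (2).

For (3), the $b$ children $I'$ of a grid interval $I$ satisfy $\sum\varphi_{I'}^2\le12b^{-2}\varphi_I^2$. Hölder's inequality gives
$$\sum N_{I'}^\beta\le4b^{1-3\beta/2}N_I^\beta\le N_I^\beta/4 .$$
So the sum over all strict descendants of $I$ is at most $N_I^\beta/3$.

If $I\in\mathcal W(\tau)$ is not in $\mathcal W(\tau+\eta)$, then the intervals that replace it contribute at most $2N_I^\beta/3$. If $I$ remains, then its weight falls by $\eta/(3b|I|)$. ∎

### B.2 Proof of Theorem 4.1

*Step 1: the expected kick.* A member of $\mathcal W(\tau)$ that meets $[\tau,\tau+\eta]$ has length at most $\max(1,\eta)$. Also $M_x(I-\tau)\le N_I^2/|I|^2$. For $\tau+\eta<b^J$, Lemma B.2 therefore gives
$$|\xi|^\beta\le\sum_{I\in\mathcal W(\tau)}\chi(\eta,|I|)N_I^\beta,\qquad \chi(\eta,s)=(\eta/s)^\beta\mathbf 1_{\{\eta\ge s\}}+\eta^{3\beta/2}\mathbf 1_{\{\eta<1=s\}} .$$

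The short step has mass at least $1/2$. So for $s=2^i\le\kappa$,
$$sr(s)\ge\frac{\eta_*}2+\delta\eta_*\sum_{k\le i}(1+\delta)^k\ge\frac{\eta_*}2(1+\delta)^{i+1}.\tag{4}$$
In particular $p_i\le2\delta r(s)$. Hence
$$\mathbb E\big[(\eta/s)^\beta;\eta\ge s\big]\le\frac{p_i}{1-(1+\delta)2^{\beta-1}}\le4\delta(\log J)\,r(s).$$
For $s=1$, the second term of $\chi$ has mean at most $\eta_*^{5/4}\le2J^{-3/4}r(1)$. For $s>\kappa$, $\chi$ vanishes.

Thus $\mathbb E\chi(\eta,|I|)\le5c_0J^{-1/2}r(|I|)$. Choose $c_0$ so that $5c_0J^{-1/2}\le1/(15bA)$. Then the expected decrease in (3) is at least $5A\,\mathbb E|\xi|^\beta$.

*Step 2: one epoch.* Let $\tau_n=\eta_0+\dots+\eta_{n-1}$, and let $\xi_n$ be the kick at step $n$. Let $\zeta$ be the first $n$ with $\tau_n\ge2\kappa$. Then $\tau_\zeta<3\kappa<b^J$.

The stepsize $\eta_n$ is independent of the past. So Step 1 and (2) give, on $\{n<\zeta\}$,
$$\mathbb E\big[\Phi(\tau_{n+1},x_{n+1})+4A|\xi_n|^\beta\,\big|\,\text{past}\big]\le\Phi(\tau_n,x_n).$$
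Since $\Phi(0,x_0)\le A|x_0|^\beta$, we obtain
$$\mathbb E\sum_{n<\zeta}|\xi_n|^\beta\le|x_0|^\beta/4 .$$
The flow contracts, so $|x_n|\le e^{-\tau_n/\kappa}|x_0|+\sum_{i<n}|\xi_i|$. As $e^{-2\beta}\le1/4$,
$$\mathbb E|x_\zeta|^\beta\le\tfrac12|x_0|^\beta,\qquad \mathbb E\max_{n\le\zeta}|x_n|^\beta\le2|x_0|^\beta .$$

*Step 3: many epochs.* Reset $\tau$ to zero after each epoch. By Markov's inequality, the probability that some iterate after the first $k$ epochs has norm above $\epsilon|x_0|$ is at most $2^{2-k}/\epsilon$.

The probability that these $k$ epochs need more than $n$ steps is at most
$$\mathbb P(\eta_0+\dots+\eta_{n-1}<3k\kappa)\le e^{3k}\big(\mathbb Ee^{-\eta/\kappa}\big)^n\le\exp\Big(3k-\frac{n\,\mathbb E\eta}{2\kappa}\Big).$$
By (4), $\mathbb E\eta\ge\frac12J^{-3}(1+\delta)^{\log_2\kappa}$, and $J$ is of order $\log\kappa$. Taking $k=\lceil\log_2(8/(\epsilon\epsilon'))\rceil$ proves the finite-time statement.

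Finally, take $\epsilon=e^{-i}$ and $\epsilon'=i^{-2}$ for $i\ge2$. The Borel–Cantelli lemma gives $R(\nu)\ge K_-/\kappa$. ∎

## C Proofs for Instability

We use the elementary bound
$$\int_1^2\big(\log^-|1-\omega x|\big)^k\,d\omega\le C\min(1,x),\qquad x\ge0,\ k\in\{1,2\}.\tag{5}$$
Indeed, the integrand is $O(x)$ for $x\le1/4$ and zero for $x\ge2$. In between, it has an integrable logarithmic singularity.

### C.1 Proof of Theorem 5.1 from Proposition 5.5

Suppose the first alternative fails. Then $\nu$ is not concentrated at zero. Write $\ell=\log\kappa$.

*Consequences for $r$.* For each $s\in[2,\kappa]$, (5) provides $\lambda\in[1/s,2/s]$ with $\mathbb E\log^-|1-\eta\lambda|\le Cr(s)$. By the law of large numbers, $\psi(\lambda)<-K_+/\kappa$. Taking $s=\kappa$ gives
$$\kappa r(\kappa)\ge K_+/C.\tag{6}$$

For general $s$, we get $\mathbb E\log^+|1-\eta\lambda|\le Cr(s)$. So $\mathbb E\log(1+\eta)<\infty$, and for $D>2$,
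$$r(D^2s)\le T(Ds)+\frac{r(s)}D\le\Big(\frac C{\log(D-1)}+\frac1D\Big)r(s).$$
Fix $D$ so that the last factor is at most $1/2$. Iterating gives
$$r(s')\le2(s/s')^c\,r(s)\qquad(2\le s\le s'\le\kappa).\tag{7}$$

*Choice of scales.* Put $\mathsf h=T/r\le1$. Since $(sr(s))'=T(s)$ almost everywhere and $r(1)\le1$,
$$\int_1^\kappa\mathsf h(s)\,\frac{ds}s\ge\log(\kappa r(\kappa)).$$
Let $\Lambda=\ell^{C'}$ for a large constant $C'$. In each block $[\Lambda^i,\Lambda^{i+1}]\subset[\Lambda,\kappa]$, choose a point where $\mathsf h$ is at least its average with respect to $ds/s$. Divide the points into two classes by the parity of $i$. Each class has at most $\ell/\log\Lambda$ points.

Suppose that in both classes, for every $k$, the $k$th largest value of $\mathsf h$ is below $2B\log\ell/\sqrt k$. Then
$$\log(\kappa r(\kappa))\le2\log\Lambda+8B\log\ell\,\sqrt{\ell\log\Lambda}.$$
This contradicts (6) when the constant in $K_+$ is large.

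So one class contains, for some $k\le\ell$, a set of $k$ points with $\mathsf h\ge2B\log\ell/\sqrt k$. Since $\mathsf h\le1$, we have $k\ge(2B\log\ell)^2$, which is large. Put $d=k-2$ and call these points $t_1<\dots<t_{d+2}=t$. They satisfy (b).

While $T(t/100)>1000\,T(t)$, replace $t$ by $t/100$. Each replacement multiplies $\mathsf h(t)$ by more than $10$, and initially $\mathsf h(t)\ge d^{-1/2}$. So $t$ falls by a total factor of at most $d$, and (b) is preserved.

For large $C'$, condition (a) now holds, and (7) gives the second part of (c). Proposition 5.5 yields the second alternative. ∎

### C.2 One step on the hard function

The rest of this appendix proves Proposition 5.5. Constants $c,C$ do not depend on $B$ or $d$. We fix $B$ first and then take $d$ large. Set
$$\theta=10^{-3},\qquad\varepsilon=\theta/100,\qquad\gamma=\theta/\sqrt d,\qquad\mathbf e=(1,\ldots,1)/\sqrt d,\qquad z(u)=\langle\mathbf e,u\rangle.$$
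For a multiplier $\omega\in[1,2]$, take
$$\lambda_1=\frac{10\omega}{t_1},\qquad\lambda_j=\frac{2\omega}{\varepsilon\gamma t_j}\quad(2\le j\le d),\qquad\mu=\frac{10\omega}t .$$
Each of $\lambda_2,\ldots,\lambda_d,\mu$ is at most $d^{-9}$ times its predecessor.

The function (1) is $C^1$ and homogeneous of degree two. Write $v=u/|u|$ and $y_j=(\gamma-v_j)_+$. Where $y_j>0$, the Hessian of the $j$th term is
$$\lambda_j\big[(\gamma v-e_j)(\gamma v-e_j)^\top+\gamma y_j(I-vv^\top)\big].\tag{8}$$
This lies between $0$ and $2\lambda_jI$. The Hessian of the last term lies between $\mu I/2$ and $2\mu I$. So $f$ is $3\lambda_1$-smooth and $\mu/2$-strongly convex, and $f\in\mathcal F_\kappa$.

Put $\rho_1=2\max_{|v|=1}f(v)\in[\lambda_1,2\lambda_1]$ and $\rho_2=\mu(1-\theta/2)^2$. Both are proportional to $\omega$. By (5) and Markov's inequality, we can fix $\omega$ so that, for $k=1,2$,
$$\mathbb E\big(\log^-|1-\eta\rho_1|\big)^k\le Cr(t_1),\qquad\mathbb E\big(\log^-|1-\eta\rho_2|\big)^k\le Cr(t).\tag{9}$$

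For a unit vector $v$, define
$$g_j=\lambda_jy_j,\qquad p=\frac{|g|_1}{\sqrt d}\le|g|,\qquad\sigma=\mu\Big(1-\frac{\theta z(v)}2\Big),\qquad h=g+\frac{\sigma\theta}2\mathbf e .$$
Here $\sigma\in[0.99\mu,1.01\mu]$ and $h\ge g\ge0$. A step of size $\eta$ sends $u$ to $|u|w$, where
$$w=v-\eta\nabla f(v)=av+\eta h,\qquad a=1-\eta(\sigma+\theta p).\tag{10}$$
We write $v'=w/|w|$ for the new direction.

We call $v$ *flat* if $p=0$, *quiet* if $0<p\le20\mu$, and *active* if $p>20\mu$. An active direction is *sparse* if $p\le\varepsilon|g|$.

Any direction with a coordinate $v_j\le\gamma/2$ is active. In particular, all directions in
$$\mathcal N=\{v:|v_+|<\gamma/2\}$$
are active. For active directions,
$$1-\eta p/10\le a\le1.\tag{11}$$

Define the *amplitude* $Z(u)=z(u)+\sqrt{z(u)^2+|u_+|^2}$. For unit vectors, $|v_+|^2/3\le Z(v)\le3$.

**Lemma C.1 (Amplitude).** *If $v_+\ne0$, then $Z(w)\ge(1-\eta\sigma+\eta p/2)Z(v)$. If $v$ is also active, then $Z(w)\ge(1+\eta p/4)Z(v)$.*

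*Proof.* The function $Z$ is convex and positively homogeneous. With $q=\sqrt{z(v)^2+|v_+|^2}\le\sqrt2$, its gradient is $\nabla Z(v)=(Z(v)\mathbf e+v_+)/q$. Hence
$$Z(w)\ge\langle\nabla Z(v),w\rangle\ge(a+\eta p/q)Z(v).$$
Now use $1/q-\theta\ge1/2$. For active $v$, also use $\sigma\le p/4$. ∎

**Lemma C.2 (Positive part).** *Let $v$ be active with $v_+\neq0$. Then $|w_+|\ge|a||v_+|$ and $|v'_+|\ge\min(|v_+|,1/2)$. If $|v_+|\ge1/2$, then also $|w_+|\ge\max(1,\eta|g|)/5$.*

*Proof.* If $a\ge0$, then $|w_+|\ge a|v_+|$ and $|w_-|\le a|v_-|$. So $|v'_+|\ge|v_+|$.

In general, $|w_+|\ge\eta|h|-|a|$ and $|w|\le\eta|h|+|a|$. If $a<0$, then $|a|\le\eta|h|/10$ by (11), and the first two claims follow.

For the last claim, if $\eta|g|\le2$ then $a\ge0.8$, so $|w_+|\ge0.4$. Otherwise $|a|\le\eta|g|/2$, so $|w_+|\ge\eta|g|/2$. ∎

We next count the coordinates that are well below their threshold. Let $\phi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between. The *charge* of $v$ is
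$$P(v)=\sum_{j=2}^d\phi\Big(\frac{|v_j|}{\gamma|v_+|}\Big)\quad\text{if }|v_+|\ge\tfrac12,\qquad P(v)=0\quad\text{otherwise.}$$
We call $v$ *charged* if $P(v)\ge d/2$.

**Lemma C.3 (Charging).** *If $v$ is sparse and $\eta|g|\ge1/\varepsilon$, then $v'$ is charged and $Z(w)\ge e^2Z(v)$.*

*Proof.* Put $X=\eta|g|$. Each of $|a|$, $\eta p$ and $\eta\sigma\theta/2$ is at most $\varepsilon X$. Therefore
$$|w_+|\ge(1-\varepsilon)X,\qquad|w|\le(1+2\varepsilon)X,\qquad|w|_1\le3\varepsilon\sqrt d\,X .$$
At most $12\varepsilon d/(\theta(1-\varepsilon))\le d/4$ coordinates have $|w_j|>\gamma|w_+|/4$. So $v'$ is charged. Also $Z(w)\ge|w_+|^2/(3|w|)\ge X/4\ge3e^2$. ∎

**Lemma C.4 (Discharging).** *Suppose $P(v)>0$, and let $j$ be the least index that contributes to $P(v)$. Then $v$ is active, $|g|\ge1/(\varepsilon t_j)$, and*
$$P(v)-P(v')\le41\min(1,\eta\lambda_j).$$

*Proof.* Every contributing index $i$ has $|v_i|<\gamma/2$. So $v$ is active, $h_i\le2\gamma\lambda_i$, and $|g|\ge\gamma\lambda_j/2\ge1/(\varepsilon t_j)$.

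By Lemma C.2, $|v'_+|\ge1/2$ and
$$\frac{|w_i|}{\gamma|w_+|}\le\frac{|v_i|}{\gamma|v_+|}+\frac{10\eta\lambda_i}{\max(1,\eta\gamma\lambda_j/2)} .$$
The function $\phi$ is nonincreasing and $4$-Lipschitz. So index $j$ loses at most $\min(1,40\eta\lambda_j)$. The larger indices together lose at most $80d^{-9}\min(\eta\lambda_j,2/\gamma)\le\min(1,\eta\lambda_j)$. ∎

### C.3 Steps that nearly hit the minimizer

**Lemma C.5 (No collapse).**

1. *If $v\in\mathcal N$, then $\log^-|w|\le C\min(1,\eta\lambda_1)+\log^-|1-\eta\rho_1|$. Moreover, $\eta\ge t_1$ implies $v'\notin\mathcal N$.*
2. *If $v$ is flat, then $\log^-|w|\le C\min(1,\eta\mu)+\log^-|1-\eta\rho_2|$.*
3. *If $v$ is quiet, then $|w|\ge1/d$.*

*Proof.* By homogeneity, $\nabla f(v)=2f(v)v+m$ with $m\perp v$. Thus
$$|w|^2=(1-2\eta f(v))^2+\eta^2|m|^2.\tag{12}$$

(1) Here $y_1\ge\gamma/2$, so the first term of (1) dominates:
$$|\nabla f(v)+g_1e_1|\le4\gamma g_1.\tag{13}$$
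If $v_1\ge-0.9$, then $v$ is at distance at least $0.4$ from the line spanned by $\nabla f(v)$. Hence $|w|\ge0.4$.

Suppose $v_1<-0.9$, and let $v^*$ maximize $f$ on the sphere. Since $f(v^*)\ge\lambda_1/2$, also $v^*_1<-0.9$. The vector $D=v^*-v$ is orthogonal to $v^*+v$, so $D_1^2\le0.19|D|^2$.

By (8), the Hessian of $f$ on $\{u_1<0\}$ is at most $\lambda_1(e_1e_1^\top+C\gamma I)$. Using $\langle v,D\rangle=-|D|^2/2$ and $f(v)\ge0.4\lambda_1$, we get
$$f(v^*)-f(v)\le\langle m,v^*\rangle-f(v)|D|^2+0.1\lambda_1|D|^2\le|m| .$$
With (12), this gives $|1-\eta\rho_1|\le3|w|$.

In both cases $|w|\ge\frac13\min(1,|1-\eta\rho_1|)$. Also $|w|\ge1-3\eta\lambda_1$. These two bounds give the first claim.

If $\eta\ge t_1$, then $X=\eta g_1\ge10y_1\ge5\gamma$. By (13), $w_1\ge0.8X$ and $|w|\le1+2X$. So $v'_1\ge\gamma/2$.

(2) Write $z=z(v)\in[0,1]$. Then $|m|=\frac{\sigma\theta}2\sqrt{1-z^2}$, and
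$$0\le2f(v)-\rho_2\le\mu\theta(1-z)\le3|m| .$$
By (12), $|1-\eta\rho_2|\le4|w|$. Combine this with $|w|\ge1-2\eta\mu$.

(3) All coordinates of $v$ are positive. Also $1-a\le2\eta\mu$ and $|h|\ge c\mu$. If $a\ge0$, then $|w|\ge\max(a,\eta|h|)\ge c$.

If $a<0$, then $\eta|h|\ge c$. Choose $j,k$ with $v_j<\gamma$ and $v_k\ge1/\sqrt d$. Since $g_k=0$, we have $w_j-w_k\ge|a|/(2\sqrt d)$. Therefore
$$|w|\ge\max\Big(\frac{|a|}{3\sqrt d},\ \eta|h|-|a|\Big)\ge\frac c{\sqrt d}\ge\frac1d.\qquad∎$$

Lemmas C.1 and C.5 show that, in every direction,
$$-C_d-\sum_{i=1}^2\log^-|1-\eta\rho_i|\le\log|w|\le\log(1+\eta),\tag{14}$$
where $C_d$ depends only on $d$. By (9), the iterates almost surely never hit zero.

### C.4 Restarting the cascade

**Lemma C.6 (Restart).** *Start from a direction $v^0$ with $v_j^0\le-\gamma/8$ for all $j$. There is a stopping time $\zeta$ such that $v^0,\ldots,v^{\zeta-1}$ are active and $v^\zeta$ is charged with probability at least $1/2$. Moreover, $\zeta\le n+1$ whenever $\eta_n\ge t_d$.*

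*Proof.* Superscripts denote time. Put $k=\lfloor\varepsilon^2d/4\rfloor$ and $\tau_n=\eta_0+\dots+\eta_{n-1}$. Call $j\in\{2,\ldots,k\}$ *alive* at time $n$ if $30\lambda_j\tau_n<1$. Let $\zeta$ be the first $n\ge1$ such that $\eta_{n-1}|g^{n-1}|\ge1/\varepsilon$ or no index is alive at time $n$.

*Claim: if $n<\zeta$ and $j$ is alive at time $n$, then $v_j^n\le\gamma/2$.*

Where the claim holds, the direction is active and $|g|\ge\gamma\lambda_k/2\ge\sum_{i>k}g_i$. So $|g|_1\le(\sqrt k+1)|g|$, and the direction is sparse.

We prove the claim by induction on $n$. By (11), every earlier step has $a_i\ge0.9$. Rescale the iterates as $\tilde u^i=x_i/(|x_0|a_0\cdots a_{i-1})$. Then
$$\tilde u^{i+1}=\tilde u^i+(\eta_i/a_i)\,|\tilde u^i|\,h^i .$$
Every coordinate is nondecreasing in $i$. Hence $|\tilde u^i|\le L:=1+|\tilde u^n_+|$ for $i\le n$.

Put $D_i=\tilde u^i_j+\gamma/8$ and $\chi_i=\eta_i\lambda_j/a_i$. Then $D_0\le0$ and $\sum_{i<n}\chi_i\le1/27$. Moreover,
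$$D_{i+1}\le D_i+\chi_i\big((D_i)_-+3\gamma L\big)\le(D_i)_++3\chi_i\gamma L .$$
Therefore $\tilde u^n_j\le-\gamma/8+\gamma L/9\le\gamma|\tilde u^n|/9$. This proves the claim.

At a time $n<\zeta$, let $j$ be the least alive index. Call the step a *success* if $\eta_n\ge t_j$. By the claim, a success has $\eta_n|g^n|\ge1/\varepsilon$. So it ends the restart, and the new direction is charged by Lemma C.3. Every step with $\eta_n\ge t_d$ is a success.

Now consider $Y_n=\sum_{i=2}^k(1-30\lambda_i\tau_n)_+$. An unsuccessful step lowers $Y_n$ by at most $60\lambda_j\eta_n\le C\sqrt d\,\eta_n/t_j$. Conditionally on the past, the expected decrease from an unsuccessful step is therefore at most
$$C\sqrt d\,r(t_j)\le\frac{C\sqrt d}{\delta_*}\,\mathbb P(\text{success}\mid\text{past}).$$
There is at most one success. If there is none, then $Y$ falls from $k-1$ to $0$. Summing over $n<\zeta$ gives
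$$(k-1)\,\mathbb P(\text{no success})\le\frac{C\sqrt d}{\delta_*}=\frac{Cd}{B\log d}.$$
For large $d$, this probability is at most $1/2$. ∎

### C.5 Proof of Proposition 5.5

For a small constant $c_1$ and a large constant $C_1$, put
$$\alpha=\frac{2\log d}d,\qquad W=\frac{c_1\sqrt d}{\log d},\qquad W'=2\log d+\frac{C_1}{\delta_*}.$$
Define $V(u)=V_0(u)-U(v)$, where $U(v)=We^{-\alpha P(v)}$ and
$$V_0(u)=\begin{cases}\log|u|-W',&v\in\mathcal N,\\ \log Z(u)+\mathbf 1_{\{v\text{ flat}\}},&v\notin\mathcal N.\end{cases}$$
Off $\mathcal N$, we have $\big|V_0(u)-\log|u|\big|\le2\log d$. In particular, $V(u)-\log|u|$ is bounded.

Charged directions have $U\le1$. If $P(v)=0$, then $U$ takes its largest value $W$, so $\Delta V\ge\Delta V_0$. This applies on $\mathcal N$ and to all quiet and flat directions.

We now show that $V$ has positive drift in every direction.

**Case 1: $v\in\mathcal N$.** By Lemma C.5(1) and (9),
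$$\mathbb E\Delta V_0\ge-Cr(t_1)+(W'-2\log d)\,T(t_1)\ge(C_1-C)\,r(t_1).$$
Choose $C_1\ge C+1$.

**Case 2: $v$ active and not in $\mathcal N$.** By Lemmas C.1 and C.2, $v'\notin\mathcal N$ and
$$\Delta V_0\ge\log(1+\eta p/4)\ge0.\tag{15}$$
If $P(v)=0$, then the drift is at least $\mathbb E\log(1+5\eta\mu)>0$.

Otherwise, take $j$ from Lemma C.4. Since $\mathbb E\min(1,\eta\lambda_j)\le C\sqrt d\,r(t_j)$, there is an absolute constant $C_2$ with
$$\mathbb E(\Delta U)_+\le C_2\frac{\log d}{\sqrt d}\,U(v)\,r(t_j).\tag{16}$$

- *Suppose $v$ is not sparse.* Then $p>\varepsilon|g|\ge1/t_j$, so (15) gives $\mathbb E\Delta V_0\ge r(t_j)/5$. Choose $c_1\le1/(10C_2)$. Then (16) gives $\mathbb E\Delta V\ge r(t_j)/10$.
- *Suppose $v$ is sparse.* By Lemma C.3, a step $\eta\ge t_j$ has $\Delta V\ge1+U(v)$. Its probability is at least $\delta_*r(t_j)$. For $B\ge C_2$, this outweighs (16), and $\mathbb E\Delta V\ge\delta_*r(t_j)$.

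Cases 1 and 2 also show that $V_0$ alone has nonnegative drift in every active direction.

**Case 3: $v$ quiet.** If $\eta\le1/(4\mu)$, then $a\ge1/2$ and $w$ is positive. So Lemma C.1 gives $\Delta V_0\ge-2\eta\mu$. For larger $\eta$, Lemma C.5(3) gives $\Delta V_0\ge-W'-3\log d\ge-d$. Hence
$$\mathbb E(\Delta V_0)_-\le Cd\,r(t).$$

We claim that every step $\eta\in[t_{d+1},t/d^3]$ makes $v'$ flat. For such a step, $\eta\mu\le20/d^3$ and $a\ge1/2$. Also $|h|\le21\sqrt d\,\mu$. Since $g_j>0$ only when $v_j<\gamma$,
$$\langle v,h\rangle\le\gamma|g|_1+\sigma\theta/2\le21\theta\mu .$$
Therefore
$$|w|\le a+\eta\langle v,h\rangle+\frac{\eta^2|h|^2}{2a}\le a+22\theta\eta\mu .$$
For every $j$, it follows that
$$\gamma|w|-w_j\le y_j+22\theta\gamma\eta\mu-\gamma\eta\sigma/2\le y_j-\gamma\eta\mu/4 .$$
Finally, $y_j\le20\sqrt d\,\mu t_d\le\gamma\eta\mu/4$ by Assumption 5.4(a). This proves the claim.

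Such a step has $\Delta V_0\ge1/2$. By Assumption 5.4(b) and (c), its probability is at least
$$\delta_*r(t_{d+1})-r(t/d^3)\ge d^2r(t).$$
Hence $\mathbb E\Delta V\ge r(t)$.

**Case 4: $v$ flat.** The flat vectors form a convex cone containing $\mathbf e$. So a step $\eta\le1/(4\mu)$ keeps the direction flat, and $\Delta V_0\ge-2\eta\mu$.

A larger step has $\eta\ge t/100$ and $\Delta V_0\ge\log|w|-2W'$. By Lemma C.5(2), (9) and Assumption 5.4,
$$\mathbb E\Delta V_0\ge-Cr(t)-2W'\,T(t/100)\ge-CW'\,T(t).$$

If $\eta\ge t$, then $\eta\sigma\ge9$. So $w_j\le\gamma(1-\eta\sigma/2)\le-\gamma\eta\sigma/4$ and $|w|\le2\eta\sigma$. Hence $v'_j\le-\gamma/8$ for all $j$.

In this event, we append the restart of Lemma C.6 to the step. By optional stopping, the restart does not lower $V_0$ in expectation. Optional stopping applies because of (14) and the geometric tail of $\zeta$. With probability at least $1/2$, the restart brings $U$ from $W$ down to at most $1$. Over the combined move,
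$$\mathbb E\Delta V\ge\Big(\frac{W-1}2-CW'\Big)T(t).$$
Now $W'/W\to C_1/(c_1B)$ as $d\to\infty$. So for large $B$ and then large $d$, the right side is at least $T(t)$.

**Conclusion.** Divide the trajectory into *moves*. A move is a single step, except that in Case 4 it includes the appended restart. Each move increases $V$ in conditional expectation by at least some $c_\nu>0$ that does not depend on the state.

A move ends no later than the first subsequent step with $\eta\ge t_d$. By (9), (14) and $\mathbb E\log(1+\eta)<\infty$, the following hold conditionally on the past:

- the duration of a move, and the total decrease of $\log|x_n|$ within it, are stochastically dominated by fixed square-integrable variables;
- the total increase of $\log|x_n|$ within a move is stochastically dominated by a fixed integrable variable.

We can therefore truncate the increments of $V$ from above, at a fixed level, so that their conditional means remain at least $c_\nu/2$. The truncated increments have bounded conditional second moments. By the martingale strong law, $V$ after $k$ moves is almost surely at least $c_\nu k/2-o(k)$.

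Almost surely, the first $k$ moves take $O(k)$ steps, and the decrease of $\log|x_n|$ within the $k$th move is $o(k)$. Since $V(u)-\log|u|$ is bounded,
$$\liminf_{n\to\infty}\tfrac1n\log|x_n|>0\quad\text{almost surely.}\qquad∎$$

## D Discussion

On general smooth strongly convex functions, independent mixing of stepsizes gains more than any power of $\log\kappa$ and less than any power of $\kappa$. Our bounds on the logarithm of the speed-up differ by a factor of order $(\log\log\kappa)^{5/2}$, and we have not closed this gap. The constants are very large, so Algorithm 1 establishes a rate and is not a practical recommendation.

The hard function uses a dimension that may grow with $\kappa$, and it is not twice differentiable at its minimizer. Our results do not determine the optimal speed-up in a fixed dimension or under extra smoothness. They also do not cover negative stepsizes, or random schedules whose steps are dependent.
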